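# How many outlier directions can a high-dimensional principal component tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Marron (2019) showed that PCA stays consistent in the presence of a fixed number of outlier directions. We ask how far this number can grow, for any estimator, in the Gaussian version of their model with one main direction. Take $n$ observations in dimension $d\ge n$, unit noise and main signal $\lambda$. Add $K$ unknown outlier directions of arbitrary strengths, each affecting a fixed proportion $w$ of the observations, with $K/n\to\alpha$.

If $\alpha+w>1$, no estimator of the main direction is uniformly consistent, however large $\lambda$ is. If $\alpha+w<1$ and $\lambda\gg d/n+\sqrt{nd}$, an exhaustive-search estimator is uniformly consistent, even when every observation is an outlier. If $\alpha+w<1$, $d\gg n^3$ and $n\lambda/d\le e^{o(n)}$, the minimax squared-sine risk is asymptotic to $\{1+(n-K)\lambda/d\}^{-1}$. For fixed $n$ and known outlier labels, we characterize consistency through bipartite matchings.

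## 1 Introduction

An outlier is often unusual in only a few respects. A tumor sample with an abnormal splicing event still shares most of its variation with the other samples. When many kinds of event are possible, each may be rare while nearly every sample shows at least one. Removing the outliers then leaves almost no data.

Choi and Marron (2019) proposed a model for this situation. It has *main directions*, along which all observations vary, and *outlier directions*, along which a proportion $w$ of them vary strongly. All of these directions are unknown. With a fixed number of spikes, they showed that a main direction with a separated eigenvalue $\lambda$ is consistently estimated by PCA when $d/(n\lambda)\to0$. The outlier directions do not enter this condition.

In this paper we let the number $K$ of outlier directions grow, allow their strengths to be arbitrary, and consider all estimators. We assume Gaussian scores and one main direction throughout. There turn out to be two obstructions to estimation.

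The first is a loss of sample size. Strong outlier directions reduce $n$ to the number $N$ of observations left uncovered by a maximum matching between observations and outlier directions. For fixed $w$, this suggests that estimation should remain possible until $K$ is close to $n$.

The second obstruction comes earlier, at $K=(1-w)n$. An outlier direction can be told from a main direction because its signal vanishes on about $(1-w)n$ observations. Once there are more very strong outlier directions than that, they conceal these zeros. Moderate outlier directions can then be confused with the main direction, whatever its strength. Below the threshold we construct an estimator that is consistent when $d\ge n$ and $\lambda\gg d/n+\sqrt{nd}$. For $d\ge n^3$ this is exactly the condition of Choi and Marron.

The paper is arranged as follows. Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes the geometry, treats fixed $n$ and defines the estimator. Section 5 gives the results for increasing $n$. A small example is worked out in Section 6, and all proofs are in Section 7.

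## 2 Related work

In the high dimension, low sample size (HDLSS) domain, $n$ is fixed and $d\to\infty$. Hall, Marron and Neeman (2005) described the geometry of such data. Jung and Marron (2009) showed that sample eigenvectors for spikes of the same order are only subspace consistent. For a single Gaussian spike with $\lambda/d\to\theta$, Jung, Sen and Marron (2012) obtained the limit $(1+\theta\chi_n^2)^{-1}$ for the squared sine of the error. Gurdogan and Shkolnik (2026) proved impossibility results for all estimators, with fixed $n$ and several spikes. Theorem 4.1 identifies the outlier patterns for which this difficulty disappears.

For increasing $n$, Shen, Shen and Marron (2016) developed the framework that Choi and Marron extended to outliers. Cai, Han and Pan (2020) and Diaconu (2021) studied sample eigenstructure when the number of spikes grows more slowly than $n$. Minimax lower bounds for Gaussian data were given by Cai, Ma and Wu (2013) and Wahl (2021). The last step of our Lemma 7.3 is a version of Wahl's van Trees argument on the orthogonal group. The new part of that lemma is the reduction preceding this step. Without it, the Fisher information for a rotation grows without bound with $\lambda$.

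In robust PCA, Xu, Caramanis and Mannor (2010) allow arbitrary outliers but need a clean majority. Cellwise contamination (Alqallaf et al., 2009) can affect every observation. It has been treated by Candès et al. (2011), by Kong, Qiao and Sen (2023), and in the work surveyed by Hubert, Raymaekers and Rousseeuw (2026). There the corruption is sparse in the *known* coordinate basis. The closest model to ours in this literature is that of She, Li and Wu (2016), where outliers lie in the unknown orthogonal complement of the principal subspace. Their minimax lower bound is expressed through the number of contaminated observations.

Identifying rows by their sparsity is the idea behind dictionary learning (Spielman, Wang and Wright, 2012). The comparison of $n-K$ with $wn$ resembles the measurement count in almost lossless compression (Wu and Verdú, 2010). To our knowledge, the threshold, the matching criterion and the minimax risks below have not been obtained before.

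## 3 Model and notations

**Part 1. The data.** Let $\mathbf U=[U_0,\dots,U_{d-1}]$ be an unknown orthogonal matrix and let $1\le K<d$. The columns of the data matrix $X$ are
$$X_j=\sum_{i=0}^{d-1}y_{ij}U_i,\qquad j=1,\dots,n.$$
For $1\le i\le K$, let $s_i$ be the set of observations that are outliers in direction $U_i$. Unless these label sets are said to be fixed, each $j$ belongs to each $s_i$ independently with probability $w$. Given the labels, the $y_{ij}$ are independent centered Gaussians with variance

- $1+\lambda$ for the main direction $i=0$;
- $1+\tau_i$ for $1\le i\le K$ and $j\in s_i$;
- $1$ otherwise.

This is model (3.3) of Choi and Marron with Gaussian scores. Equivalently,
$$X=\mathbf UA+Z, \tag{3.1}$$
where $A$ has rows $\sqrt\lambda\,g^T,\ \sqrt{\tau_1}\,b_1^T,\dots,\sqrt{\tau_K}\,b_K^T$, followed by zero rows. The vector $b_i$ vanishes outside $s_i$. Its other entries, and those of $g$ and $Z$, are independent $N(0,1)$ variables. Write $B$ for the $K\times n$ matrix with rows $b_i^T$.

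**Part 2. The risk.** The minimax risk is
$$R=\inf_{\hat U}\ \sup_{\mathbf U,\ \tau\in[0,\infty)^K}\ \mathbb E\sin^2\mathrm{angle}(\hat U,U_0),$$
where the estimator may use $K$, $w$ and $\lambda$. Uniform consistency is possible when $R\to0$. We write $R_s$ for the same quantity when the label sets are fixed and known.

**Part 3. The effective sample size.** A *matching* assigns some of the observations to distinct outlier directions, where $j$ may be assigned to $i$ only if $j\in s_i$. Put
$$N=n-(\text{size of a largest matching}).$$
A minor of $B$ is a nonzero polynomial in the Gaussian entries exactly when its rows and columns can be perfectly matched (Edmonds, 1967). Hence the rank of each submatrix of $B$ is almost surely its matching number. In particular, $N=\dim\ker B$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_0,e_1,\dots$ for the standard basis. The orthogonal projections onto $\ker B$ and onto the span of the data are $P$ and $P_X$.

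## 4 Geometrical representation

Every outlier signal cancels from a combination $Xa$ with $a\in\ker B$. When $N\ge1$, the choice
$$a=\frac{Pg}{\sqrt\lambda\,\|Pg\|^2} \tag{4.1}$$
gives $Aa=e_0$ and $Xa=U_0+Za$. Given $g$ and $B$, the mean of $\|U_0-tXa\|^2$ is $(1-t)^2+t^2d\|a\|^2$. Minimizing over $t$ yields
$$\mathbb E\big[\|U_0-P_XU_0\|^2\mid g,B\big]\le\frac{d}{d+\lambda\|Pg\|^2},\qquad \|Pg\|^2\sim\chi^2_N . \tag{4.2}$$
Thus the span of the data contains a vector as accurate as $N$ clean observations would provide. The question is whether that vector can be found.

Call direction $i$ *masking* if some matching covers all the observations outside $s_i$.

**Theorem 4.1.** *Fix $n$, $K$ and the known label sets $s_1,\dots,s_K$.*

*(a) If no direction is masking, then $N\ge1$. As $d\to\infty$ with $\lambda/d\to\theta\in[0,\infty]$,*
$$R_s\to\mathbb E\,(1+\theta\chi^2_N)^{-1}.$$

*(b) If some direction is masking, then $R_s\ge c$ for all $d>K$ and $\lambda>0$. Here $c>0$ depends only on $n$ and the label sets.*

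So with fixed $n$ and known labels, uniform consistency is possible if and only if $\lambda/d\to\infty$ and no direction is masking. Part (a) needs no gap between the main signal and the outlier signals.

We now define the estimator behind our upper bounds. It removes the noise contribution from the Gram matrix and seeks a factorization in which all rows but one are sparse. Let
$$G=X^TX,\qquad H=(G-dI)_+^{1/2},$$
where $+$ denotes the positive part. Fix a tolerance $\eta>0$ and a nonempty family $\mathcal T$ of subsets of $\{1,\dots,n\}$. A pair $(W',A')$ of $d\times n$ matrices is *admissible* if

- $W'$ has orthonormal columns;
- every row of $A'$ except row $0$ is supported in a member of $\mathcal T$;
- $\|W'H-A'\|\le\eta$.

Choose any admissible pair and set
$$\hat U\ \propto\ XG^{-1}HW'^Te_0. \tag{4.3}$$
The constraints are closed and the admissible set is compact, so the choice can be made measurably. If there is no admissible pair, or the vector is zero, $\hat U$ is arbitrary. The estimator does not use $\lambda$ or $\tau$. It involves a search over supports, and we make no claim of computational efficiency.

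## 5 Limits of consistency

We return to random, unknown labels. The first theorem quantifies the loss of sample size. It allows the estimate to be a subspace, so it also limits subspace consistency.

**Theorem 5.1.** *Suppose $d'=d-K-n-2>0$. Every data-dependent subspace $\hat S$ of dimension at most $p$ satisfies*
$$\sup_{\mathbf U,\tau}\mathbb E\sin^2\mathrm{angle}(U_0,\hat S)\ \ge\ \Big(1-\frac p{d-n}\Big)\frac{d'}{d'+(1+\lambda)\,\mathbb EN}.$$

For fixed $K$ and $d/n\to\infty$, this shows that no method improves on the angle rate $\{d/(n\lambda)\}^{1/2}$ of Choi and Marron. The next theorem gives the second obstruction, which a stronger signal does not remove.

**Theorem 5.2.** *For every $w\in(0,1)$ and $\varepsilon>0$ there are $c>0$ and $n_0$ such that $R\ge c$ whenever*
$$n\ge n_0,\qquad K\ge(1-w+\varepsilon)n,\qquad d>K,\qquad\lambda>0.$$

The proof uses three tiers of spikes. The first consists of slightly more than $(1-w)n$ very strong outlier directions. The second consists of order $\varepsilon n$ outlier directions with eigenvalue $1+2\lambda$. The main direction, with eigenvalue $1+\lambda$, is alone in the third. For $\lambda\to\infty$ these tiers are separated as Choi and Marron require, and only their sizes fall outside that theory.

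The upper bound does not need the outlier scores to be random.

**Theorem 5.3.** *Let $\delta\in(0,1)$, let $k\ge2$ be an integer, and let $d\ge625n$. In (3.1), let $B$ be any fixed matrix with at most $k$ nonzero entries per row and $N=\dim\ker B\ge k+\delta n$. Use (4.3) with $\eta=5(nd)^{1/4}$ and with $\mathcal T$ the family of all sets of size at most $k$. Put $L=k\log(en/k)$. Then, for all $\mathbf U$, $\tau$ and $\lambda>0$,*
$$\mathbb E\sin^2\mathrm{angle}(\hat U,U_0)\le\frac d{d+\lambda(N-2)}+C_\delta\frac L\lambda\sqrt{\frac dn}+6e^{-L/2}.$$

Combining the three theorems for a fixed outlier proportion gives our main result.

**Corollary 5.1.** *Fix $w\in(0,1)$. Let $n\to\infty$ with $K/n\to\alpha\in[0,\infty)$ and $d\ge n$.*

*(a) Suppose $\alpha+w<1$.*

- *(i) If $\lambda/(d/n+\sqrt{nd})\to\infty$, then $R\to0$.*
- *(ii) If $d/n^3\to\infty$ and $\log(1+n\lambda/d)=o(n)$, then*
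$$R=\frac{1+o(1)}{1+(n-K)\lambda/d}.$$

*(b) If $\alpha+w>1$, then $\liminf R>0$ for every sequence $\lambda$.*

In the setting of (a)(ii), each outlier direction costs one observation. When $1-w<\alpha<1$ and $n\lambda/d\to\infty$, (4.2) shows that the span of the data still contains a consistent approximation to $U_0$. By (b), no estimator finds it uniformly over the outlier strengths.

When each direction has a bounded expected number of outliers, the matching structure appears in the risk.

**Corollary 5.2.** *Suppose $K/n\to\alpha$, $nw\to\kappa$ and $n\lambda/d\to\vartheta$, with all three limits in $(0,\infty)$. Suppose also that $d/(n\log^4n)\to\infty$. Then $R\to(1+\vartheta\nu)^{-1}$, where*
$$\nu=\max_{0\le t\le1}\Big\{\exp(-\alpha\kappa e^{-\kappa t})-\alpha+\alpha(1+\kappa t)e^{-\kappa t}\Big\}.$$

The formula for $\nu=\lim N/n$ comes from Bordenave, Lelarge and Salez (2013). At $t=0$ the expression in braces equals $e^{-\alpha\kappa}$, the fraction of clean observations, and its derivative is positive. Discarding the outliers therefore gives a strictly smaller effective sample size, even if they are identified without error.

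Corollary 5.1 leaves two cases open. One is the boundary $\alpha+w=1$. The other is the range $d/n\ll\lambda\lesssim\sqrt{nd}$ below the threshold, which is nonempty only for $d\ll n^3$.

## 6 Illustration using a toy example

Take $n=4$, known labels and $\lambda/d\to\theta$. Theorem 4.1 gives the following.

| Label sets | Clean observations | $N$ | Masking | Minimax risk |
|---|---|---|---|---|
| $\{1,2\},\{3,4\}$ | 0 | 2 | no | tends to $\mathbb E(1+\theta\chi_2^2)^{-1}$ |
| $\{1\},\{2\},\{3\}$ | 1 | 1 | no | tends to $\mathbb E(1+\theta\chi_1^2)^{-1}$ |
| $\{1,2\},\{2,3\},\{3,4\}$ | 0 | 1 | yes | at least $c>0$ for all $\lambda$ |

In the first row every observation is an outlier, yet the data are worth two clean observations.

The last two rows have the same $K$ and $N$ but behave differently. In the third row, make the first and last outlier directions very strong. Cancelling them leaves one combination of $X_1,X_2$ and one of $X_3,X_4$. The middle direction has independent nondegenerate Gaussian scores on these two combinations, as does the main direction. Its zeros at observations 1 and 4 can no longer be seen.

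For a larger example, take $\kappa=4$ outliers per direction, as in the simulation of Choi and Marron, and let $\alpha=1/2$. About 14% of the observations are clean, whereas the effective fraction in Corollary 5.2 is $\nu\approx0.51$.

## 7 Proofs

We first collect three known facts.

**Lemma 7.1.** *Let $M$ be a $p\times r$ matrix with $p\ge r$.*

*(i) (Davidson and Szarek, 2001.) Suppose the entries are independent $N(0,1)$. Each of the events $\|M\|>\sqrt p+\sqrt r+t$ and $s_{\min}(M)<\sqrt p-\sqrt r-t$ has probability at most $e^{-t^2/2}$.*

*(ii) (Rudelson and Vershynin, 2009.) Suppose the entries are i.i.d., centered and subgaussian with unit variance. For every $\xi>0$,*
$$\Pr\{s_{\min}(M)\le\xi(\sqrt p-\sqrt{r-1})\}\le(C\xi)^{p-r+1}+e^{-cp}.$$
*Also $\Pr\{\|M\|>C\sqrt p\}\le e^{-cp}$. The constants depend only on the subgaussian norm.*

*(iii) (Bhatia, 1997, Theorem X.1.1.) Positive semidefinite matrices satisfy $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$.*

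### 7.1 Proof of Theorem 5.1

**Lemma 7.2.** *Let $d>K+n+2$, with labels either random or fixed and known. For every data-dependent subspace $\hat S$ of dimension at most $p\le d-n$,*
$$\sup_{\mathbf U,\tau}\mathbb E\sin^2\mathrm{angle}(U_0,\hat S)\ge\Big(1-\frac p{d-n}\Big)\,\mathbb E\frac1{1+q}.$$
*Given the labels, $q$ is distributed as $(1+\lambda)\chi^2_N/\chi^2_{d-K-N}$, with independent numerator and denominator and $\chi_0^2=0$.*

*Proof.* Give $\mathbf U$ the Haar distribution and set every $\tau_i=\tau$. Then $X=\mathbf UY$, where $Y=A+\tilde Z$ is independent of $\mathbf U$ and $\tilde Z$ is standard Gaussian. Let $h=\min_x\|e_0-Yx\|^2$.

Given $(X,Y)$, the matrix $\mathbf U$ is determined on the span of $Y$. It maps the complement of that span uniformly onto the complement of the span of $X$. Hence
$$U_0=P_XU_0+\sqrt h\,\zeta,$$
where $P_XU_0$ is determined and has squared norm $1-h$, and $\zeta$ is uniform on the unit sphere of a space of dimension $d-n$. The projection of $U_0$ on $\hat S$ thus has conditional mean squared norm at most $1-h+hp/(d-n)$. The Bayes risk is therefore at least $\{1-p/(d-n)\}\mathbb Eh$.

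Let $y^T$ be row $0$ of $Y$. Let $Z_1$ consist of rows $1,\dots,K$ of $\tilde Z$, and $Z_2$ of its last $d-K-1$ rows. Then
$$h=\min_x\big\{(1-y^Tx)^2+\|(\sqrt\tau B+Z_1)x\|^2+\|Z_2x\|^2\big\}\le1.$$
Since $Z_2$ has full column rank, the minimizers stay bounded as $\tau\to\infty$. The middle term then forces their limit points into $\ker B$. If the columns of $Q$ form an orthonormal basis of $\ker B$, it follows that
$$\liminf_{\tau\to\infty}h\ge\min_{x\in\ker B}\{(1-y^Tx)^2+\|Z_2x\|^2\}=\frac1{1+q},$$
where $q=y^TQ(Q^TZ_2^TZ_2Q)^{-1}Q^Ty$.

Given $B$, the inverted matrix is an $N\times N$ Wishart matrix with $d-K-1$ degrees of freedom. It is independent of $Q^Ty\sim N(0,(1+\lambda)I)$, so $q$ has the stated law. Fatou's lemma finishes the proof. ∎

Since $\mathbb Eq\le(1+\lambda)\mathbb EN/d'$, Theorem 5.1 follows from Jensen's inequality. It is trivial for $p>d-n$. ∎

### 7.2 Proofs of Theorems 4.1(b) and 5.2

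Split $\{1,\dots,K\}$ into sets $J_1$ and $J_2$, with $m=|J_2|\ge1$. Let $B_1$ consist of the rows of $B$ indexed by $J_1$, and let the columns of $Q$ now form an orthonormal basis of $\ker B_1$. Let $D_i$ be the diagonal indicator matrix of $s_i$. For a constant $t>0$ define
$$\Sigma_i=t\,Q^TD_iQ,\qquad\mathcal I=\sum_{i\in J_2}\mathrm{tr}(\Sigma_i+\Sigma_i^{-1}-2I).$$
Set $\mathcal I=\infty$ if some $\Sigma_i$ is singular, and $\mathcal I=0$ if $\ker B_1=\{0\}$.

**Lemma 7.3.** *For all $d>K$ and $\lambda>0$,*
$$R\ge\tfrac14\,\mathbb E\min(1,m^2/\mathcal I).$$
*The same bound holds for $R_s$, with the labels held fixed in the expectation.*

*Proof.* Relabel so that $J_2=\{1,\dots,m\}$. Put $\tau_i=t\lambda$ on $J_2$ and $\tau_i=\tau$ on $J_1$. Let $A_2$ consist of rows $0,\dots,m$ of $A$. There are three steps:

1. Turn the strong directions into a regression nuisance.
2. Remove the row space of $B_1$.
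3. Bound the risk in the remaining Gaussian problem.

*Step 1.* Let $O$ be a Haar orthogonal matrix of size $m+1$. Let $\Gamma$ be an independent $(m+1)\times|J_1|$ matrix with independent $N(0,\sigma^2)$ entries. Use the prior
$$\mathbf U=\exp(\tau^{-1/2}\Omega)\begin{pmatrix}O&0&0\\0&I&0\\0&0&I\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&\Gamma&0\\-\Gamma^T&0&0\\0&0&0\end{pmatrix}.$$
This matrix is orthogonal because $\Omega$ is antisymmetric. Define
$$A^\circ=\begin{pmatrix}OA_2+\Gamma B_1\\ \sqrt\tau B_1\\0\end{pmatrix}.$$
Fix $(O,\Gamma,g,B)$ and let $\tau\to\infty$. Expanding the exponential gives $\|\mathbf UA-A^\circ\|_F\to0$ and $U_0\to(Oe_0,0,0)$.

Replacing the data $\mathbf UA+Z$ by $A^\circ+Z$ changes their joint law with $(O,\Gamma,g,B)$ by at most $\mathbb E\min(1,\|\mathbf UA-A^\circ\|_F)$ in total variation. This tends to zero by dominated convergence. The loss is bounded and Lipschitz in $U_0$, so the change in risk tends to zero uniformly over estimators.

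The matrix $A^\circ+Z$ can be simulated from $B_1$ and $OA_2+\Gamma B_1$. Projecting an estimate on the first $m+1$ coordinates does not increase its angle to $(Oe_0,0,0)$. Hence, for every $\sigma$, the minimax risk is at least the Bayes risk for estimating $Oe_0$ from the labels, $B_1$ and $OA_2+\Gamma B_1$.

*Step 2.* Let the columns of $Q_1$ form an orthonormal basis of the row space of $B_1$. Observing $OA_2+\Gamma B_1$ is equivalent to observing
$$OA_2Q\qquad\text{and}\qquad OA_2Q_1+\Gamma B_1Q_1.$$
Given $(O,g,B)$, the matrix $\Gamma B_1Q_1$ is $\sigma$ times a fixed nondegenerate Gaussian matrix, since $B_1Q_1$ has full column rank. Deleting the shift $OA_2Q_1$ therefore has a vanishing effect in total variation as $\sigma\to\infty$. After the deletion, the second matrix can be simulated from $B_1$ alone.

The minimax risk is thus at least the Bayes risk given the labels, $B_1$ and
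$$\tilde X=OM,\qquad M=\lambda^{-1/2}A_2Q.$$

*Step 3.* Condition on the labels and $B_1$, and suppose $\mathcal I<\infty$. The rows of $M$, written as column vectors, are independent with $M_0\sim N(0,I)$ and $M_i\sim N(0,\Sigma_i)$. If $f$ is the density of $M$, the likelihood is $f(O^T\tilde X)$.

Take any unit vector $v(\tilde X)$ and put $x=O^Tv$. Its conditional risk is
$$r=\mathbb E(1-x_0^2)=\mathbb E\sum_{i=1}^mx_i^2.$$
Let $\partial_i$ denote differentiation, at fixed $\tilde X$, along the rotation of columns $0$ and $i$ of $O$ with $\partial_i(Oe_0)=Oe_i$ and $\partial_i(Oe_i)=-Oe_0$. Then
$$\partial_ix_0=x_i,\qquad\partial_ix_i=-x_0,\qquad\partial_iM_0=M_i,\qquad\partial_iM_i=-M_0.$$
The score is $S_i=\partial_i\log f=M_0^T(\Sigma_i^{-1}-I)M_i$, and $\sum_i\mathbb ES_i^2=\mathcal I$.

Invariance of Haar measure gives $\int\partial_i(x_0x_if)\,dO=0$ for each $\tilde X$. Integrating over $\tilde X$, we obtain
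$$\mathbb E\,[x_i^2-x_0^2+x_0x_iS_i]=0.$$
Summing over $i$ and using the Cauchy–Schwarz inequality,
$$m-(m+1)r=\mathbb E\Big[x_0\sum_{i=1}^mx_iS_i\Big]\le\sqrt{r\,\mathcal I}.$$
If $r<1/4$, the left side is at least $m/2$. Hence $r\ge\frac14\min(1,m^2/\mathcal I)$. Averaging over the labels and $B_1$ proves the lemma. ∎

*Proof of Theorem 4.1(b).* Let $i$ be masking, and take $J_2=\{i\}$ and $t=1$. No observation outside $s_i$ can be matched to $i$. The columns of $B_1$ indexed by $s_i^c$ are therefore almost surely linearly independent.

It follows that a vector of $\ker B_1$ which vanishes on $s_i$ is zero. Thus $\Sigma_i$ is nonsingular and $\mathcal I<\infty$ almost surely. The law of $\mathcal I$ involves neither $d$ nor $\lambda$, so Lemma 7.3 gives the claim. ∎

*Proof of Theorem 5.2.* We may assume $\varepsilon<w$. Setting $\tau_i=0$ deletes a direction, so we may also assume $K=\lceil(1-w+\varepsilon)n\rceil$. Take
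$$|J_1|=\lceil(1-w+\varepsilon/2)n\rceil,\qquad t=2/w.$$
Then $m\ge\varepsilon n/3$ for large $n$. The constants below depend only on $w$ and $\varepsilon$.

Fix $i\in J_2$. By Hoeffding's inequality, $|s_i^c|\le(1-w+\varepsilon/4)n$ except with exponentially small probability. The submatrix of $B_1$ with columns in $s_i^c$ then has at least $\varepsilon n/4$ more rows than columns. The entries of $B_1/\sqrt w$ are i.i.d., centered and subgaussian with unit variance, and they are independent of $s_i$.

Apply Lemma 7.1(ii) and take a union bound over $i\in J_2$. With probability tending to one, all these submatrices have smallest singular value at least $c_1\sqrt n$, and $\|B_1\|\le C_1\sqrt n$.

On this event, let $x\in\ker B_1$. Since $B_1(I-D_i)x=-B_1D_ix$, we have
$$c_1\|(I-D_i)x\|\le C_1\|D_ix\|.$$
Therefore $c_2I\preceq\Sigma_i\preceq(2/w)I$ for all $i\in J_2$, and $\mathcal I\le C_2mn$. This gives $m^2/\mathcal I\ge\varepsilon/(3C_2)$, and Lemma 7.3 completes the proof. ∎

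### 7.3 Proofs of Theorems 4.1(a) and 5.3

For $T\in\mathcal T$, let $P_T$ be the projection onto the vectors of $\ker B$ that vanish on $T$. Put
$$\mu=\min_{T\in\mathcal T}\|P_Tg\|^2,\qquad\Delta=\max_{T\in\mathcal T}\|(P-P_T)g\|^2.$$
Let $\Pi$ project onto an $n$-dimensional subspace containing the columns of $\mathbf UA$, chosen independently of $Z$. Define the event
$$\mathcal E=\big\{\|Z^T(I-\Pi)Z-dI\|\le\eta^2/5,\quad\|\Pi Z\|\le\eta/3\big\}.$$
Its probability does not depend on $\mathbf U$ or $A$.

**Lemma 7.4.** *Suppose that each $b_i$ is supported in a member of $\mathcal T$, that $\mu>0$, and that $\eta^2\le d$. On $\mathcal E$ an admissible pair exists, and every admissible pair gives*
$$\sin^2\mathrm{angle}(\hat U,U_0)\le\|U_0-P_XU_0\|^2+\frac{40\,\eta^2(\|g\|^2+n\Delta)}{\lambda\mu^2}.$$

*Proof.* There are three steps:

1. Show that the true matrix $A$ belongs to an admissible pair.
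2. Show that the sparse rows of any admissible pair absorb little of the main signal.
3. Deduce the bound on the angle.

*Step 1.* Let $F=(X^T\Pi X)^{1/2}$. Then $G-dI=F^2+\Xi$ with $\|\Xi\|\le\eta^2/5$. In particular $G\succeq(4d/5)I$, and the negative part of $G-dI$ has norm at most $\eta^2/5$. Using Lemma 7.1(iii),
$$\|H^2-F^2\|\le2\eta^2/5,\qquad\|H-F\|\le2\eta/3. \tag{7.1}$$
Take a polar decomposition $\mathbf U^T\Pi X=WF$, where $W$ has orthonormal columns. Since $\mathbf U^T\Pi X=A+\mathbf U^T\Pi Z$, we get $\|WH-A\|\le\eta$. So $(W,A)$ is admissible.

*Step 2.* Let $(W',A')$ be admissible, and choose an orthogonal $V$ with $W'=VW$. The matrix $E=A'-VA$ satisfies $\|E\|\le2\eta$, and hence $\|E\|_F^2\le4n\eta^2$.

For $i\ge1$, let $T\in\mathcal T$ contain the support of row $i$ of $A'$. The vector $P_Tg$ is orthogonal to that row and to every $b_l$. Multiplying row $i$ of $A'=VA+E$ by $P_Tg$ gives
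$$0=V_{i0}\sqrt\lambda\,\|P_Tg\|^2+\langle E_i,P_Tg\rangle,$$
where $E_i$ is row $i$ of $E$. The outlier strengths have dropped out of this identity. It implies
$$|V_{i0}|\le\frac{|\langle E_i,Pg\rangle|+\|E_i\|\sqrt\Delta}{\sqrt\lambda\,\mu}.$$
Squaring and summing,
$$\beta:=\sum_{i\ge1}V_{i0}^2\le\frac{8\eta^2(\|g\|^2+n\Delta)}{\lambda\mu^2}. \tag{7.2}$$
Replacing $(W',A',V)$ by its negative if necessary, assume $V_{00}\ge0$. Since $V_{00}^2=1-\beta$,
$$\|W'^Te_0-W^Te_0\|^2\le\|V^Te_0-e_0\|^2=2(1-V_{00})\le2\beta. \tag{7.3}$$

*Step 3.* Put $\Phi=XG^{-1}H$. The matrices $H$ and $G$ commute and $H^2\preceq G$, so $\|\Phi\|\le1$. Let $a$ be as in (4.1). Since $Aa=e_0$,
$$\|W^Te_0-Ha\|=\|W^T(A-WH)a\|\le\eta\|a\|. \tag{7.4}$$
Also $F^2a=X^T(U_0+\Pi Za)$, so
$$\Phi Ha=P_XU_0+P_X\Pi Za+XG^{-1}(H^2-F^2)a.$$
The second term has norm at most $\eta\|a\|/3$. The third has norm at most $\eta\|a\|/2$, by (7.1), the bound $\|XG^{-1}\|\le(4d/5)^{-1/2}$, and $\eta^2\le d$.

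Together with (7.3) and (7.4), this shows that $\tilde U=\Phi W'^Te_0$ satisfies
$$\|\tilde U-P_XU_0\|^2\le\big(\sqrt{2\beta}+2\eta\|a\|\big)^2\le4\beta+8\eta^2\|a\|^2.$$
Since $\tilde U$ is a multiple of $\hat U$ and lies in the span of the data,
$$\sin^2\mathrm{angle}(\hat U,U_0)\le\|U_0-\tilde U\|^2=\|U_0-P_XU_0\|^2+\|\tilde U-P_XU_0\|^2.$$
The lemma follows from (7.2) and $\|a\|^2\le1/(\lambda\mu)\le\|g\|^2/(\lambda\mu^2)$. ∎

*Proof of Theorem 4.1(a).* If $N=0$, every direction is masking, so $N\ge1$. The lower bound follows from Lemma 7.2 with $p=1$, because $q\to\theta\chi_N^2$ in distribution. This also settles the case $\theta=0$.

For $\theta>0$, use (4.3) with $\mathcal T=\{s_1,\dots,s_K\}$ and $\eta=d^{1/3}$. The two norms in $\mathcal E$ are of order $d^{1/2}$ and $1$ in probability, so $\Pr(\mathcal E)\to1$.

No direction is masking, so the columns of $B$ indexed by $s_i^c$ are linearly dependent for every $i$. Thus every $P_{s_i}$ is nonzero, and $\mu>0$ almost surely. The remainder in Lemma 7.4 is $d^{2/3}/\lambda$ times a finite random variable that depends only on $(g,B)$. It therefore tends to zero in probability, uniformly in $\mathbf U$ and $\tau$. The loss is bounded, so (4.2) gives the matching upper bound. ∎

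*Proof of Theorem 5.3.* The assumption $d\ge625n$ gives $\eta^2\le d$. Apply Lemma 7.1(i) with $t=\sqrt n$. Except with probability $3e^{-n/2}$, the two norms in $\mathcal E$ are at most $4\sqrt{nd}+3n$ and $3\sqrt n$, and then $\mathcal E$ holds.

Every $P_T$ has rank at least $N-k\ge\lceil\delta n\rceil$. Use the Chernoff bound $\Pr(\chi^2_r\le\gamma r)\le(e\gamma)^{r/2}$ with $\gamma=e^{-1}4^{-2/\delta}$. A union bound over at most $2^n$ sets gives $\mu\ge\gamma\delta n$, except with probability $2^{-n}$.

Every $P-P_T$ is a projection of rank at most $k$. Moreover $|\mathcal T|\le e^L$ and $k\le L\le n$. The bound $\Pr(\chi^2_r\ge x)\le2^{r/2}e^{-x/4}$ gives $\Delta\le10L$ and $\|g\|^2\le10n$, except with probability $e^{-L}+e^{-2n}$.

The exceptional probabilities add up to at most $6e^{-L/2}$. Outside the exceptional events, the remainder in Lemma 7.4 is at most $C_\delta L\sqrt{d/n}/\lambda$. Finally, (4.2) and Jensen's inequality, applied in the variable $1/\chi_N^2$, give
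$$\mathbb E\|U_0-P_XU_0\|^2\le\frac d{d+\lambda(N-2)}.$$
This proves the theorem. ∎

### 7.4 Proofs of the corollaries

*Proof of Corollary 5.1.* Part (b) is Theorem 5.2. For (a), let $\delta=(1-w-\alpha)/3$ and $k=\lceil(w+\delta)n\rceil$. For large $n$ we have $N\ge n-K\ge k+\delta n$. All label sets have size at most $k$, except with probability $Ke^{-2\delta^2n}$. For $d\ge625n$, applying Theorem 5.3 conditionally on $B$ gives
$$R\le\frac d{d+\lambda(n-K-2)}+C\frac{\sqrt{nd}}\lambda+Ce^{-cn}. \tag{7.5}$$
If $n\le d<625n$, append independent noise coordinates to reach dimension $625n$, and project the estimate back. The projection does not increase the angle. This proves (i).

For (ii), write $\vartheta_n=n\lambda/d$. The middle term of (7.5) equals $C\sqrt{n^3/d}/\vartheta_n$. Along subsequences on which $\vartheta_n$ is bounded away from zero, both remainders are $o\{(1+\vartheta_n)^{-1}\}$. Along subsequences with $\vartheta_n\to0$, the bound $R\le1$ suffices.

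For the lower bound, apply Lemma 7.1(ii) to $B^T/\sqrt w$. It shows that $B$ has rank $K$ except with probability $e^{-cn}$, so $\mathbb EN=n-K+o(1)$. Theorem 5.1 with $p=1$ now matches the upper bound. ∎

*Proof of Corollary 5.2.* The bipartite label graph converges locally in probability to a two-type Galton–Watson tree. Its degree generating functions are $\phi(x)=e^{\alpha\kappa(x-1)}$ for observations and $\psi(x)=e^{\kappa(x-1)}$ for directions.

By Theorem 3 of Bordenave, Lelarge and Salez (2013), for graphs with such a limit, the fraction of observations left uncovered by a maximum matching tends to
$$\max_{0\le t\le1}\Big\{\phi\Big(1-\frac{\psi'(1-t)}{\psi'(1)}\Big)-\frac{\phi'(1)}{\psi'(1)}\big(1-\psi(1-t)-t\psi'(1-t)\big)\Big\}.$$
This equals $\nu$, so $N/n\to\nu>0$ in probability and in mean. Theorem 5.1 gives the lower bound.

For the upper bound, take $k=\lceil\log n\rceil$ and $\delta=\nu/2$. Then
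$$\Pr\big(\max_i|s_i|>k\big)\le K(enw/k)^k\to0,$$
so the conditions of Theorem 5.3 hold with probability tending to one. Since $L\asymp\log^2n$, its remainders are $O(\sqrt{n/d}\,\log^2n)+o(1)$, which tends to zero. Its leading term tends to $(1+\vartheta\nu)^{-1}$. ∎
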